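\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathscr L^2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xs}{x^\sharp}
\newcommand{\rc}{\rho_{\mathrm{crit}}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\Rc}{R_{\mathrm{crit}}}
\newcommand{\Rm}{R_{\min}}

\title{Exact noise thresholds for denoising with SUNLayer\\ and with random layers of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising with a generative network is a nonconvex least squares problem. For the SUNLayer model with a polynomial activation, Jin, Mixon and Villar showed that small noise keeps every critical point near the signal or its antipode. We determine exactly how much noise the landscape tolerates. We give formulas for the noise level up to which there are only two critical points, for the level up to which the local minimizer is unique, and for the worst-case error of that minimizer. We also characterize the activations for which these levels are positive: ELU is among them, while ReLU and leaky ReLU are not. For a Gaussian layer of width $m$ on $S^n$ we compute the limits of both thresholds. Any width $m\gg n$ locates the critical points, but tolerating a constant level of worst-case noise without a second local minimizer requires $m$ of order at least $n^2$, and this order suffices.
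\end{abstract}

\section{Introduction}

A generative network $G$ describes a class of signals by a few latent parameters. To denoise an observation $y=G(\xs)+\eta$, one minimizes $\|G(x)-y\|^2$ by a local method. This is reliable when the objective has a single local minimizer, so it is natural to ask how large the noise must be to create another.

Jin, Mixon and Villar \cite{JMV} introduced SUNLayer, a layer with one neuron for each point of a sphere, to study the role of the activation function in such questions. Their main theorem says that, for a polynomial activation and small enough noise, all critical points lie near $\xs$ or $-\xs$. It does not count the critical points or exclude a local minimizer near $-\xs$, and it does not apply to ELU or ReLU. In this paper we replace that sufficient condition by exact thresholds, and we extend the thresholds to layers with finitely many random neurons.

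\subsection{Related works}

Recovery guarantees for generative priors go back to \cite{Bora}. For random ReLU networks, \cite{HV} describes the landscape outside two small neighborhoods, and \cite{HHHV} obtains denoising rates under Gaussian noise. Our noise is arbitrary and may depend on the network.

Denoising with one layer is the same problem as fitting one neuron to corrupted labels. For independent noise, \cite{MBM} transfers the critical point structure of the population loss to nearly linear sample sizes through uniform convergence of gradients and Hessians. We use that principle for the noiseless loss. For adversarial noise, the closest landscape result is \cite{DKTZ}: stationary points, after a regularization or within a half-space, are optimal up to a constant factor. Constant-factor algorithms now exist for very general monotone activations \cite{WZDD}. These works allow more general models than ours, but they do not determine the noise level at which uniqueness is lost. The use of normal perturbations of the labels to create spurious stationary points appears in \cite{Christof}.

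Geometrically, we compute the distance from $G(\xs)$ to the focal set of the image of $G$ \cite[\S6]{Milnor}. A related quantity is the reach \cite{Federer}, which concerns global minimizers only. It has been studied for spherical harmonics \cite{FA} and for Gaussian embeddings of a fixed manifold \cite{AKTW}. Splitting a perturbation into orthogonal parts, one for each order of derivative, is also how Raffalli \cite{Raffalli} computes the distance from a polynomial to the discriminant. Other borrowed tools are credited where they are used.

\subsection{Main contributions}

Write $\langle G(x),G(x')\rangle=g(x\cdot x')$ for the kernel of a SUNLayer. Our main result (Theorem~\ref{thm.main}) shows that a positive amount of noise is tolerated if and only if $g\in C^2[-1,1]$ and $g'>0$. In that case the exact threshold for having only two critical points is given by
\begin{equation}\label{eq.intro}
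\rc^2=\min_{|t|\le1}\left\{\frac{(1-t^2)g'(t)^2}{g'(1)}+\frac{\big(tg'(t)-(1-t^2)g''(t)\big)^2}{g'(1)+3g''(1)}\right\}.
\end{equation}
The theorem also gives the exact threshold $\rmin$ for uniqueness of the local minimizer, and the exact worst-case correlation of that minimizer with $\xs$. The loss of correlation is quadratic in the noise, where the bound of \cite{JMV} is linear, and there is no sign ambiguity. All of this holds end to end at any depth (Corollary~\ref{cor.depth}).

For a layer of $m\gg n$ Gaussian neurons with activation $\theta$ and $n^2/m\to\gamma<\infty$, we prove that \eqref{eq.intro} holds in the limit with one change: the second denominator gains the term $\gamma\|\theta''\|_\infty^2$ (Theorem~\ref{thm.width}). There is a corresponding formula for $\rmin$. For $n\ll m\ll n^2$ we show that $\rmin\sim g'(1)\sqrt m/(\|\theta''\|_\infty n)$. To our knowledge, these thresholds were not previously known in either model.

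\section{The SUNLayer model}

Throughout, $n\ge2$ and spheres carry their uniform probability measure. For $x\in S^n$ let $f_x(w)=x\cdot w$. The SUNLayer of \cite{JMV} with activation $\theta$ is
\[
L:S^n\to\LL(S^n),\qquad L(x)=\theta\circ f_x .
\]
The norm of $L(x)$ does not depend on $x$. If $\theta$ is a suitably scaled polynomial, then $L$ maps into the unit sphere of a finite-dimensional space, and another layer can follow.

\subsection{Denoising}

Let $G$ be a $C^1$ map from $S^n$ to a real Hilbert space. For $y=G(\xs)+\eta$ put
\[
\ell_y(x)=\tfrac12\|G(x)-y\|^2,\qquad \ell^\sharp=\ell_{G(\xs)} .
\]
Gradients and Hessians are taken on the sphere. A critical point is \emph{degenerate} if its Hessian is singular, and it is a \emph{second-order point} if its Hessian is positive semidefinite.

\begin{definition}
The threshold $\rc$ is the infimum of $\|\eta\|$ over all pairs $(\xs,\eta)$ for which $\ell_y$ has more than two critical points. The threshold $\rmin$ is the infimum over all pairs for which $\ell_y$ has more than one local minimizer.
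\end{definition}

A function on $S^n$ with two local minimizers has a third critical point, so $\rc\le\rmin$.

\section{Preliminaries: spherical harmonics}

We recall some classical facts from \cite{Morimoto}. The space $\LL(S^n)$ is the orthogonal sum of the spaces $\mathcal H_k(S^n)$ of spherical harmonics. We write $\eta_k$ for the component of $\eta$ in $\mathcal H_k(S^n)$. The reproducing kernel of this space is $\varphi_{n,k}(x\cdot x')$, where $\varphi_{n,k}$ is a Gegenbauer polynomial. These polynomials are an orthogonal basis for the probability measure $\mu_n$ proportional to $(1-t^2)^{(n-2)/2}dt$, and on $[-1,1]$
\begin{equation}\label{eq.geg}
|\varphi_{n,k}|\le\varphi_{n,k}(1)=\|\varphi_{n,k}\|_{\LL(\mu_n)}^2=\dim\mathcal H_k(S^n),\qquad \varphi_{n,k}'=(n+1)\varphi_{n+2,k-1}.
\end{equation}
Thus $M_k:=\max|\varphi'_{n,k}|=\varphi_{n,k}'(1)$, which has order $n^k$ for fixed $k\ge1$.

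Let $\theta=\sum_ka_k\varphi_{n,k}\in\LL(\mu_n)$ be nonconstant. As observed in \cite{JMV},
\[
\langle L(x),L(x')\rangle=g(x\cdot x'),\qquad g=\sum_ka_k^2\varphi_{n,k}.
\]
Define $p=\sum_ka_k^2\varphi_{n,k}'(1)\in(0,\infty]$ and $q=\sum_ka_k^2\varphi_{n,k}''(1)\in[0,\infty]$. The next proposition is essentially contained in the work of Beatson and zu Castell; identity \eqref{eq.hop} is a case of \cite[Theorem 4.1]{BzC}.

\begin{proposition}\label{prop.reg}
\begin{enumerate}
\item We have $g\in C^1[-1,1]$ if and only if $p<\infty$, and then $p=g'(1)$. In that case $g\in C^2[-1,1]$ if and only if $q<\infty$, and then $|g''|\le g''(1)=q$.
\item If $\theta$ is Lipschitz, then $p<\infty$ and
\begin{equation}\label{eq.hop}
g'(x\cdot x')=\frac1{n+1}\int_{S^{n+2}}\theta'(x\cdot w)\theta'(x'\cdot w)\,dw\qquad(x,x'\in S^{n+2}).
\end{equation}
If $\theta'$ is also Lipschitz, then $q<\infty$.
\item If $q<\infty$, the distribution $\theta''$ is locally square integrable on $(-1,1)$.
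\end{enumerate}
\end{proposition}

\begin{proof}
In 1, sufficiency follows from \eqref{eq.geg} and uniform convergence. For necessity apply Fatou's lemma, as $t\to1$, to the series for $(g(1)-g(t))/(1-t)$ and $(g'(1)-g'(t))/(1-t)$, whose terms are nonnegative. For 2, the Gegenbauer series of an absolutely continuous function can be differentiated termwise \cite[Lemma 2.4]{BzC}. So $\theta'=(n+1)\sum a_k\varphi_{n+2,k-1}$ in $\LL(\mu_{n+2})$, and its kernel on $S^{n+2}$ is $(n+1)^2\sum a_k^2\varphi_{n+2,k-1}=(n+1)g'$. Repeating this for $\theta'$ gives $q<\infty$. For 3, the orthogonal series $\sum a_k\varphi''_{n,k}$ has squared norm $(n+1)(n+3)q$ in $\LL(\mu_{n+4})$.
\end{proof}

From now on we assume $p<\infty$ and put $T=\min_{[-1,1]}|g'|$. Since $g'(1)>0$, the condition $T>0$ means that $g'>0$ on $[-1,1]$.

\section{Analysis}

Let $J_x$ be the differential of $G$ at $x$, defined on $x^\perp$. For a symmetric operator $A$ on $x^\perp$ let $Q_x[A]=\sum_{i,j}A_{ij}\nabla^2G(x)[e_i,e_j]$, where $(e_i)$ is an orthonormal basis. Adjoints of $Q_x$ refer to the trace inner product, and $\|A\|$ is the operator norm. Then
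\begin{equation}\label{eq.deriv}
\nabla\ell_y(x)=\nabla\ell^\sharp(x)-J_x^*\eta,\qquad
\nabla^2\ell_y(x)=\nabla^2\ell^\sharp(x)-Q_x^*\eta=J_x^*J_x-Q_x^*(y-G(x)).
\end{equation}

The first lemma shows that in a SUNLayer the gradient and the Hessian respond to orthogonal parts of the noise. It is the usual covariance computation for isotropic fields on the sphere (compare \cite{ABA}).

\begin{lemma}\label{lem.gram}
The map $L$ is $C^1$ and $J_x^*J_x=pI$. If $q<\infty$, then $L$ is $C^2$ and
\[
Q_x^*J_x=0,\qquad Q_x^*Q_x[A]=(p+q)\tr(A)I+2qA .
\]
\end{lemma}

\begin{proof}
First let $\theta$ be a polynomial. The chart $x(u)=\sqrt{1-|u|^2}\,x+u$, for $u\perp x$, agrees with the exponential map to second order, and
\[
x(u)\cdot x(v)=1+u\cdot v-\tfrac12(|u|^2+|v|^2)+\tfrac14|u|^2|v|^2+O(|u|^4+|v|^4).
\]
Expand $\langle L(x(u)),L(x(v))\rangle=g(x(u)\cdot x(v))$. The terms of bidegree $(1,1)$, $(1,2)$ and $(2,2)$ give $\langle J_xu,J_xv\rangle=p\,u\cdot v$, $\langle J_xu,Q_x[vv^\top]\rangle=0$ and
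\[
\langle Q_x[uu^\top],Q_x[vv^\top]\rangle=(p+q)|u|^2|v|^2+2q(u\cdot v)^2 .
\]
The identities follow by linearity. For general $\theta$, apply them to the blocks $\sum_{K<k\le K'}a_k\varphi_{n,k}$. This shows that the truncations of $L$ are Cauchy in $C^1$, and in $C^2$ if $q<\infty$, so the identities pass to the limit.
\end{proof}

The second lemma reduces counting to degeneracy. Part (ii) is needed because a degenerate point could, a priori, occur without any new critical point appearing. Its proof adapts a fixed point argument from the theory of Chebyshev sets \cite{Vlasov}.

\begin{lemma}\label{lem.top}
\begin{enumerate}
\item[(i)] Along a continuous path in $C^2(S^n)$ with no degenerate critical points, the number of critical points is constant. Along a path with no degenerate second-order points, the number of second-order points is constant.
\item[(ii)] Let $G$ be $C^2$ with every $J_x$ injective. If $\ell_y$ has a degenerate critical point, then every neighborhood of $y$ contains a $y'$ such that $\ell_{y'}$ has more than two critical points. If $\ell_y$ has a degenerate second-order point, then $y'$ can be chosen so that $\ell_{y'}$ has more than one local minimizer.
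\end{enumerate}
\end{lemma}

\begin{proof}
(i) The points being counted form a compact set and are isolated, so there are finitely many. By the implicit function theorem each continues uniquely to nearby functions on the path, with the same signature. No other such points appear, because a limit of critical (or second-order) points is again one. So the count is locally constant.

(ii) We use two facts. First, $\ell_{G(x)}$ has a global minimum at $x$ with positive definite Hessian. Second, if $y$ is an affine combination of two vectors, then $\ell_y$ is the same combination of their losses, up to a constant. Let $x_0$ be the degenerate point.

Suppose $x_0$ is a global minimizer. We claim that there are $y'$ arbitrarily close to $y$ with two global minimizers. If not, then on a closed ball around $y$ the global minimizer $X(y')$ is unique, and hence continuous in $y'$. For small $\tau>0$ the map
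\[
y'\mapsto y+\tau\big(y-G(X(y'))\big)
\]
sends the ball into a compact subset of itself. By Schauder's theorem it has a fixed point $y'$. With $x_1=X(y')$ we get
\[
(1+\tau)\ell_y=\ell_{y'}+\tau\ell_{G(x_1)}+\text{constant}.
\]
Hence $x_1$ is a nondegenerate global minimizer of $\ell_y$. Uniqueness gives $x_1=x_0$, a contradiction. If $x_0$ is a global maximizer, the same argument with maximizers and small $\tau<0$ produces two global maximizers. If $x_0$ is neither, then $\ell_y$ already has three critical points.

It remains to treat a second-order point $x_0$ that is not a global minimizer. For small $\tau>0$ and $y'=(1-\tau)y+\tau G(x_0)$, the point $x_0$ is a strict local minimizer of $\ell_{y'}$ and is still not a global one.
\end{proof}

Applying (i) to the path of noises $s\eta$, $0\le s\le1$, and combining it with (ii), we obtain the following principle.
\begin{quote}
$(*)$ Let $G$ be as in (ii), and suppose that every $\ell^\sharp$ has exactly two critical points, both nondegenerate. Then $\rc$ is the infimum of the norms of noises that produce a degenerate critical point, and $\rmin$ is the infimum for a degenerate second-order point.
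\end{quote}

\subsection{Noiseless case}

Given $x$, write $\xs=tx+\sqrt{1-t^2}\,v$ with a unit vector $v\perp x$. For a SUNLayer $\ell^\sharp(x)=g(1)-g(x\cdot\xs)$. Its gradient and, when $q<\infty$, its Hessian are
\begin{equation}\label{eq.clean}
-\sqrt{1-t^2}\,g'(t)v\qquad\text{and}\qquad H=h_1(t)vv^\top+h_0(t)(I-vv^\top),
\end{equation}
where
\[
h_0(t)=tg'(t),\qquad h_1(t)=tg'(t)-(1-t^2)g''(t).
\]
If $T>0$, the only critical points are $\pm\xs$, as shown in \cite{JMV}. If also $q<\infty$, both are nondegenerate. We put
\[
c(t)=\frac{(1-t^2)g'(t)^2}{p},\qquad\text{so that}\quad c'=-\frac{2g'h_1}{p}\quad\text{when }q<\infty.
\]

The next definition has two parameters, so that it also serves for finite width.

\begin{definition}\label{def.R}
Suppose $q<\infty$ and $T>0$. For $\beta\ge2q$ and $\nu\in[0,1]$ let $\lambda=p+q+\beta$ and
\[
N(r)=\sqrt{p+q+\beta\big(r^2+\nu(1-r)^2\big)},\qquad
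\psi(t)=\min_{0\le r\le1}\frac{rh_1(t)+(1-r)h_0(t)}{N(r)} .
\]
Define
\[
\Rc(\beta)=\min_{|t|\le1}\sqrt{c(t)+h_1(t)^2/\lambda},\qquad
\Rm(\beta,\nu)=\min_{|t|\le1}\sqrt{c(t)+\psi(t)^2}.
\]
\end{definition}

Both numbers are positive, since $c>0$ on $(-1,1)$ and $h_0=h_1\ne0$ at $\pm1$. Note that $p\le N(r)^2\le N(1)^2=\lambda$. For $r\in[0,1]$ let
\[
A_r=rvv^\top+\frac{1-r}{n-1}(I-vv^\top),\qquad
B_r=(p+q)I+\beta\big(rvv^\top+\nu(1-r)(I-vv^\top)\big).
\]

\begin{lemma}\label{lem.matrix}
In the setting of Definition~\ref{def.R}, fix $t$ and $v$. Let $E$ be a symmetric operator and $b\ge0$, with $\|E\|\le b\sqrt\lambda$ and $|\tr(A_rE)|\le bN(r)$ for all $r\in[0,1]$.
\begin{enumerate}
\item[(i)] If $H-E$ is singular, then $c(t)+b^2\ge\Rc^2$.
\item[(ii)] If $H-E$ is singular and positive semidefinite, then $c(t)+b^2\ge\Rm^2$.
\item[(iii)] The operator $H-\tau B_r$ is singular for $r=1$ and $\tau=h_1(t)/\lambda$. It is singular and positive semidefinite if $r$ attains the minimum defining $\psi(t)$ and $\tau=\psi(t)/N(r)$.
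\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_j=c+h_j^2/\lambda$ for $j=0,1$. If $H-E$ is singular, then $\|E\|\ge\min(|h_0(t)|,|h_1(t)|)$, so
\begin{equation}\label{eq.D}
c(t)+b^2\ge\min(D_0(t),D_1(t)).
\end{equation}
From $c'=-2g'h_1/p$ and $(1-t^2)h_0'=g'-th_1$ we compute
\[
(1-t^2)D_0'=\frac{2g'}{\lambda}\Big[h_0-\Big(t^2+(1-t^2)\frac\lambda p\Big)h_1\Big].
\]
As $\lambda\ge p$, it follows that $|h_1|\le|h_0|$ at every critical point of $D_0$ in $(-1,1)$. Also $h_1=h_0$ at $\pm1$.

(i) By the last remark, $D_1\le D_0$ at a global minimizer of $D_0$. So $\min D_0\ge\min D_1=\Rc^2$, and \eqref{eq.D} applies.

(ii) Suppose $\psi(t)\le0$, and let $r$ attain it. Then $0\le\tr(A_r(H-E))\le N(r)(\psi(t)+b)$, so $b\ge|\psi(t)|$ and we are done. Suppose next that $\psi(t)>0$, so that $h_0(t),h_1(t)>0$. Wherever $0\le h_1\le h_0$ we have $\psi=h_1/\sqrt\lambda$, and there \eqref{eq.D} gives the claim. Otherwise $t$ lies in the open set $U=\{0<h_0<h_1\}\subset(-1,1)$, which contains no critical point of $D_0$. The minimum of $D_0$ over $\overline U$ is therefore attained at a boundary point $t_0$. There either $h_0=h_1\ge0$ or $0=h_0\le h_1$. In both cases $\psi(t_0)=h_0(t_0)/\sqrt\lambda$, so $D_1(t)\ge D_0(t)\ge D_0(t_0)\ge\Rm^2$.

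(iii) In the first case $v$ is in the kernel. In the second, the function $s\mapsto sh_1+(1-s)h_0-\psi N(s)$ attains its minimum $0$ over $[0,1]$ at $r$. Its tangent line at $r$ is thus nonnegative on $[0,1]$ and vanishes at $r$. The values of this line at $1$ and $0$ are
\[
h_1-\tau(p+q+\beta r)\qquad\text{and}\qquad h_0-\tau(p+q+\beta\nu(1-r)),
\]
which are the eigenvalues of $H-\tau B_r$. Both are nonnegative and at least one is zero.
\end{proof}

\subsection{Denoising}

We can now state the main result.

\begin{theorem}\label{thm.main}
Let $\theta$ be a nonconstant activation with $p<\infty$, and let $y=L(\xs)+\eta$.
\begin{enumerate}
\item[\textbf{(a)}] If $\hat x$ is a critical point of $\ell_y$ and $t=\hat x\cdot\xs$, then
\[
\sqrt{1-t^2}\,|g'(t)|\le\epsilon_0:=\max_x\|J_x^*\eta\|\le\sum_{k\ge1}\sqrt{M_k}\,|a_k|\,\|\eta_k\|\le\sqrt p\,\|\eta\| .
\]
The least norm of a noise that makes a given $x$ critical is exactly $\sqrt{c(x\cdot\xs)}$.
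\item[\textbf{(b)}] If $q<\infty$ and $T>0$, then
\[
\rc=\Rc(2q)>0,\qquad \rmin=\Rm\Big(2q,\frac1{n-1}\Big).
\]
\item[\textbf{(c)}] In the setting of (b), let $\|\eta\|\le\delta<\rmin$. The unique local minimizer $\hat x$ satisfies
\[
\hat x\cdot\xs\ge t_\delta:=\max\{t\in[-1,1]:c(t)=\delta^2\}>0,
\]
with equality for some such $\eta$. At every other critical point the Hessian has a negative eigenvalue.
\item[\textbf{(d)}] If $q=\infty$ or $T=0$, then $\rc=\rmin=0$. If $q=\infty$, arbitrarily small noise can produce an $(n-1)$-dimensional sphere of global minimizers.
\end{enumerate}
\end{theorem}

For comparison, the theorem in \cite[Section 4.2]{JMV} assumes that $\theta$ is a polynomial and that $\epsilon<T$. Here $\epsilon$ is the largest norm on $S^n$ of the Euclidean gradient of a certain polynomial extension of $x\mapsto\langle L(x),\eta\rangle$, so $\epsilon\ge\epsilon_0$. That theorem bounds $|\hat x\cdot\xs|$ below by $1-2\epsilon/(T+\epsilon)$, and bounds $\epsilon$ above by $\sum M_k|a_k|\|\eta_k\|$. The elementary part (a) already improves the first bound to $\sqrt{1-\epsilon^2/T^2}$ and replaces $M_k$ by $\sqrt{M_k}$ in the noise condition. Parts (b)--(d) have no counterpart there. In (c) we have $1-t_\delta\sim\delta^2/(2p)$ as $\delta\to0$, which does not involve $T$.

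\begin{proof}[Proof of Theorem~\ref{thm.main} (a)]
By \eqref{eq.deriv} and \eqref{eq.clean}, $x$ is critical if and only if
\begin{equation}\label{eq.crit}
J_x^*\eta=-\sqrt{1-t^2}\,g'(t)v .
\end{equation}
This gives the first inequality. By Lemma~\ref{lem.gram} applied to $a_k\varphi_{n,k}$, the component of $J_x$ in $\mathcal H_k(S^n)$ has norm $|a_k|\sqrt{M_k}$, which gives the second. The third is the Cauchy--Schwarz inequality. Finally, write $\eta=\eta'+\eta''$ with $\eta'$ in the range of $J_x$ and $\eta''$ orthogonal to it. Since $J_x^*J_x=pI$, equation \eqref{eq.crit} determines $\eta'$, with $\|\eta'\|^2=c(t)$, and leaves $\eta''$ free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main} (b)]
Take $\beta=2q$ and $\nu=1/(n-1)$. Lemma~\ref{lem.gram} gives $Q_x^*Q_x[A_r]=B_r$, $\|Q_x[A_r]\|=N(r)$, and $\|Q_x[uu^\top]\|=\sqrt\lambda$ for every unit $u\perp x$. It also gives $Q_x^*\eta'=0$. So at a critical point $x$,
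\[
\|\eta\|^2=c(t)+\|\eta''\|^2,\qquad \nabla^2\ell_y(x)=H-Q_x^*\eta'' .
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem.matrix} applies with $E=Q_x^*\eta''$ and $b=\|\eta''\|$. Hence a degenerate critical point requires $\|\eta\|\ge\Rc$, and a degenerate second-order point requires $\|\eta\|\ge\Rm$.

Conversely, given $x$, choose $\eta'$ by \eqref{eq.crit} and put $\eta''=\tau Q_x[A_r]$, with $(r,\tau)$ from Lemma~\ref{lem.matrix}(iii). Then $x$ is critical with Hessian $H-\tau B_r$. The squared norm of the noise is $c+h_1^2/\lambda$ in the first case and $c+\psi^2$ in the second. Minimizing over $t$ shows that both lower bounds are attained. Now apply $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main} (c)]
By the proof of (b) and Lemma~\ref{lem.top}(i), each noise $s\eta$ with $0\le s\le1$ gives exactly one second-order point. This proves the last assertion. That point is the unique global minimizer, so it moves continuously with $s$, starting from $\xs$.

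Let $t_1$ be the largest zero of $\min(h_0,h_1)$. It lies in $[0,1)$, because $h_0(0)=0$ and $h_0(1)=h_1(1)=p$. We have $\psi(t_1)=0$, so $c(t_1)\ge\rmin^2>\delta^2$. On $(t_1,1]$ we have $c'<0$, and $c(1)=0$. Therefore $t_\delta>t_1$, and $c>\delta^2$ on $[t_1,t_\delta)$. By (a) the correlation of the minimizer with $\xs$ never enters this interval, so it stays in $[t_\delta,1]$. For equality, take $x$ with $x\cdot\xs=t_\delta$ and $\eta=\eta'$. Then $x$ is critical with Hessian $H\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main} (d)]
Suppose $q=\infty$. Let $L_K,Q^K,p_K,q_K$ correspond to the truncation of $\theta$ at a large degree $K$. Put $\omega_K=n(p_K+q_K)+2q_K$, which tends to infinity, and take
\[
\eta=\frac{2p}{\omega_K}\,Q^K_{\xs}[I].
\]
By Lemma~\ref{lem.gram}, $\|\eta\|^2=4p^2n/\omega_K\to0$. This noise has degree at most $K$ and is invariant under rotations fixing $\xs$. So $\langle L(x),\eta\rangle=\langle L_K(x),\eta\rangle=P(x\cdot\xs)$ for a polynomial $P$. The Hessian of this function at $\xs$ is $-P'(1)I$, and by Lemma~\ref{lem.gram} it is also $2pI$. Thus
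\[
\ell_y(x)=\text{constant}-(g+P)(x\cdot\xs),\qquad (g+P)'(1)=-p<0,
\]
and $g+P$ is not maximized at $1$. If $g(-1)<g(1)$, it is not maximized at $-1$ for large $K$, because $P\to0$ uniformly. If $g(-1)=g(1)$, then $L(-x)=L(x)$, so $g+P$ is even and again is not maximized at $-1$. The maximum is therefore attained in $(-1,1)$, which gives a sphere of global minimizers.

Now suppose $q<\infty$ and $T=0$. If $g'(t_0)<0$ for some $t_0\in(-1,1)$, a maximizer of $g$ on $[-1,t_0]$ gives a local minimizer of $\ell^\sharp$ other than $\xs$. Otherwise $g'\ge0$ and $g'(t_0)=0$ for some $t_0\in[-1,1]$. Then $(1-t_0^2)g''(t_0)=0$, so $\ell^\sharp$ has a critical point with zero Hessian. Lemma~\ref{lem.top}(ii) gives $\rmin=0$.
\end{proof}

In \cite{JMV} a deep network is denoised one layer at a time. Since our thresholds depend only on the kernel, they apply to the whole network at once.

\begin{corollary}\label{cor.depth}
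Let $G$ be a composition of $d$ SUNLayers with nonconstant activations, all but the last polynomial, whose kernels $g_1,\dots,g_d\in C^1[-1,1]$ satisfy $g_j(1)=1$. Then Theorem~\ref{thm.main}, with the sum over $k$ omitted from (a), holds for $G$ with $g=g_d\circ\dots\circ g_1$. Here $p=g'(1)$, and $q=g''(1)$ if $g\in C^2[-1,1]$, with $q=\infty$ otherwise.
\end{corollary}

\begin{proof}
By induction $\langle G(x),G(x')\rangle=g(x\cdot x')$. Schoenberg's theorem \cite{Schoenberg} says that a continuous positive definite kernel of this form has an expansion $g=\sum b_k\varphi_{n,k}$ with $b_k\ge0$, convergent at $1$. The single layer with activation $\sum\sqrt{b_k}\,\varphi_{n,k}$ has the same kernel. So it differs from $G$ by a linear isometry between the closed spans of the two images. Noise orthogonal to the span only adds a constant to the loss, and the claim follows.
\end{proof}

\section{Examples and finite width}

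\subsection{Common activation functions}

The meaning of the condition $g'>0$ is left as a question in \cite{JMV}. Identity \eqref{eq.hop} shows that $g'$ is a multiple of the kernel of $\theta'$ two dimensions higher. In particular $T>0$ whenever $\theta$ is Lipschitz and $\theta'>0$ almost everywhere on $[-1,1]$. By Proposition~\ref{prop.reg}, parts (b) and (c) of Theorem~\ref{thm.main} therefore apply in every dimension to ELU, softplus, tanh, the sigmoid and swish.

For ReLU and leaky ReLU, $\theta''$ is a point mass. So $q=\infty$ and both thresholds vanish, even though $T>0$ for leaky ReLU. This is a rigorous separation between ELU and ReLU, in the direction observed numerically in \cite{JMV}. Part (a) still applies. For ReLU, \eqref{eq.hop} gives $g'(\cos s)=p(1-s/\pi)$ with $p=g(1)$. Hence a point at angle $s$ from $\xs$ can be made critical by a noise of norm at most $\delta$ exactly when $(1-s/\pi)\sin s\le\delta/\|L(\xs)\|$.

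The minimum defining $\Rc$ often has a closed form.

\begin{proposition}\label{prop.closed}
Suppose $q<\infty$, $T=g'(-1)>0$, and $tg''(t)/g'(t)\le q/p$ on $[-1,1]$. Then $\Rc(\beta)=T/\sqrt{p+q+\beta}$.
\end{proposition}

\begin{proof}
We have
\[
\lambda c+h_1^2=g'^2+(1-t^2)\big[(\lambda/p-1)g'^2-2tg'g''+(1-t^2)g''^2\big].
\]
Since $\lambda/p-1\ge3q/p$, the bracket is nonnegative. So the right side is at least $T^2$, with equality at $t=-1$.
\end{proof}

For example, take a quadratic activation with $g'(t)=1+t/2$. Then $\rc=1/\sqrt{12}$ in every dimension. The sufficient condition $\sum M_k|a_k|\|\eta_k\|<T$ of \cite{JMV} covers all noises of a given norm only when that norm is below $T/(\sum M_k^2a_k^2)^{1/2}=1/\sqrt{2(n+1)(n+5)}$.

\subsection{Denoising with a random layer}

SUNLayer idealizes a layer with many random rows. We now consider such a layer:
\[
G(x)=m^{-1/2}\big(\theta(w_i\cdot x)\big)_{i=1}^m\in\R^m,
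\]
where the $w_i$ are independent standard Gaussian vectors in $\R^{n+1}$. Assume that $\theta\in C^2(\R)$ is fixed, that $\theta'$ is bounded, and that $\kappa:=\sup|\theta''|\in(0,\infty)$. Let $Z,Z_t$ be standard Gaussians with correlation $t$. The expected kernel is $g(t)=\E\,\theta(Z)\theta(Z_t)$, which does not depend on $n$. By Gaussian integration by parts, $g^{(j)}(t)=\E\,\theta^{(j)}(Z)\theta^{(j)}(Z_t)$ for $j=1,2$. We use all the notation above for this $g$, so that
\[
p=\E\,\theta'(Z)^2,\qquad q=\E\,\theta''(Z)^2 .
\]
Assume $T>0$. All these assumptions hold for softplus, tanh and the sigmoid. Below, $o(1)$ denotes a quantity that tends to zero in probability.

\begin{theorem}\label{thm.width}
Let $n\to\infty$, with $m/n\to\infty$ and $n^2/m\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item[\textbf{(a)}] Uniformly in $x$ and $\xs$, the least squared norm of a noise that makes $x$ critical is $c(x\cdot\xs)+o(1)$.
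\item[\textbf{(b)}] If $\gamma<\infty$, then
\[
\rc=\Rc(2q+\gamma\kappa^2)+o(1),\qquad \rmin=\Rm(2q+\gamma\kappa^2,0)+o(1).
\]
\item[\textbf{(c)}] If $\gamma=\infty$, then $\displaystyle\rc\le\rmin=(1+o(1))\frac{p\sqrt m}{\kappa n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app.width}.
\end{proof}

The extra term $\gamma\kappa^2$ comes from noise placed on a single neuron. Such noise barely moves the gradient, but it adds a rank-one term of size about $\kappa n\|\eta\|/\sqrt m$ to the Hessian.

If $\theta$ is also convex, as softplus is, then $g''\ge0$. The Hermite expansion of $\theta$ shows that $g$ has nonnegative Taylor coefficients, so $tg''/g'$ is nondecreasing on $[0,1]$. Proposition~\ref{prop.closed} applies, and for $\gamma<\infty$ we obtain, in probability,
\[
\rc\longrightarrow\frac{\E\,\theta'(Z)\theta'(-Z)}{\sqrt{\E\,\theta'(Z)^2+3\,\E\,\theta''(Z)^2+\gamma\kappa^2}} .
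\]

\section{Discussion and open problems}

Locating the critical points and counting them have different costs. The first needs one derivative of the activation and width $m\gg n$. The second needs two derivatives and width of order $n^2$. The thresholds concern the worst signal and the worst noise. They are not lower bounds for algorithms, since the extra minimizers may all lie close to $\xs$.

Three questions remain. For $n\ll m\ll n^2$ we have the asymptotics of $\rmin$, but only an upper bound on $\rc$. Theorem~\ref{thm.width} treats one random layer, and we do not know the correction that replaces $\gamma\kappa^2$ for several. Finally, it would be useful to find the limiting thresholds when $\xs$ is chosen independently of the weights.

\appendix

\section{Uniform estimates for Gaussian rows}

Write $\E_m$ for the average over $w\in\{w_1,\dots,w_m\}$. It is known that the $2\to4$ norm of a random matrix changes behavior at $m\asymp n^2$ \cite{BBHKSZ}. We need the sharp constant, which we obtain by controlling all submatrices, as in \cite{ALPT}.

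\begin{lemma}\label{lem.emp}
Let $n$, $m$ and $\gamma$ be as in Theorem~\ref{thm.width}.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there is $\Lambda$ such that, with probability tending to one,
\[
\sup_{u\in S^n}\E_m(w\cdot u)^4\mathbf 1_{\{|w\cdot u|>\Lambda\}}\le(1+\varepsilon)\frac{n^2}{m}+\varepsilon .
\]
\item[(ii)] Let $f:\R^4\to\R$ be continuous with $|f(z)|\le C(1+|z|^2)$. Then, uniformly in $u_1,\dots,u_4\in S^n$,
\[
\E_mf(w\cdot u_1,\dots,w\cdot u_4)=\E f(w\cdot u_1,\dots,w\cdot u_4)+o(1).
\]
If $\gamma<\infty$, the same holds when $|f(z)|\le C(1+|z|^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A $k\times(n+1)$ standard Gaussian matrix has norm above $\sqrt{n+1}+\sqrt k+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Let $\phi(k)=k\log(em/k)$, which is increasing on $[1,m]$, and take $s=3\sqrt{\phi(k)}$. There are at most $e^{\phi(k)}$ sets of $k$ rows. So, outside an event of probability at most $m(em)^{-7/2}$, the following holds for all $k$ and all $u\in S^n$. If $z_1\ge\dots\ge z_m$ are the numbers $|w_i\cdot u|$ in decreasing order, then
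\begin{equation}\label{eq.order}
z_1^2+\dots+z_k^2\le\big(\sqrt{n+1}+4\sqrt{\phi(k)}\big)^2 .
\end{equation}
In particular $\E_m(w\cdot u)^2\le25$, at most $25m/\Lambda^2$ of the $z_k$ exceed $\Lambda$, and $z_k^4\le C(n^2/k^2+\log^2(em/k))$.

(i) For fixed $K$, \eqref{eq.order} gives
\[
\frac1m\sum_{k\le K}z_k^4\le\frac1m\Big(\sum_{k\le K}z_k^2\Big)^2\le\Big(1+\frac\varepsilon2\Big)\frac{n^2}{m}+o(1).
\]
For $\Lambda\ge5$, the terms with $k>K$ and $z_k>\Lambda$ contribute at most
\[
\frac{Cn^2}{Km}+C\int_0^{25/\Lambda^2}\log^2(e/s)\,ds .
\]
Now choose $K$ and $\Lambda$ large.

(ii) First let $f$ be bounded and Lipschitz. Hoeffding's inequality gives uniform convergence on a net of $(S^n)^4$ of any fixed mesh, because the net has $e^{O(n)}$ points and $m/n\to\infty$. The bound $\E_m(w\cdot u)^2\le25$ shows that the average is Lipschitz in $(u_1,\dots,u_4)$ with a constant independent of $n$, and the same is true of the expectation. This proves the claim for such $f$.

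A continuous $f$ with growth of order $j$ differs from a bounded Lipschitz function by at most $\varepsilon+C\sum_i|z_i|^j\mathbf 1_{\{|z_i|>\Lambda\}}$, with $C$ independent of $\varepsilon$ and $\Lambda\ge1$. It remains to see that the averages of these tails are uniformly small for large $\Lambda$. For $j=2$, \eqref{eq.order} bounds them by $o(1)+C\Lambda^{-2}\log\Lambda$. For $j=3$ and $\gamma<\infty$, part (i) bounds them by $C/\Lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm.width}}\label{app.width}

All error terms are uniform in the points, the unit vectors and the parameter $r\in[0,1]$ involved. Errors in operators are measured in operator norm. The expectation of $\ell^\sharp(x)$ is $g(1)-g(x\cdot\xs)$, so its expected gradient and Hessian are given by \eqref{eq.clean}.

\paragraph{Proof of (a).}
The quantities $\|J_xu\|^2$ and $\nabla\ell^\sharp(x)\cdot u$ are averages of functions with quadratic growth. Lemma~\ref{lem.emp}(ii) gives
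\begin{equation}\label{eq.first}
J_x^*J_x=pI+o(1),\qquad \nabla\ell^\sharp(x)=-\sqrt{1-t^2}\,g'(t)v+o(1).
\end{equation}
In particular every $J_x$ is injective with probability tending to one. Split $\eta=\eta'+\eta''$ as before. Criticality of $x$ determines $\eta'$, with $\|\eta'\|^2=c(t)+o(1)$, and leaves $\eta''$ free. \qed

\paragraph{Second derivatives.}
The $i$th entry of $\sqrt m\,Q_x[A]$ is $\theta''(w_i\cdot x)\,w_i^\top Aw_i-(w_i\cdot x)\theta'(w_i\cdot x)\tr A$, where $A$ is extended by $Ax=0$. Define
\[
\zeta_r(z,z')=\theta''(z)-z\theta'(z)+r\theta''(z)(z'^2-1),\qquad
\xi_r=m^{-1/2}\big(\zeta_r(w_i\cdot x,w_i\cdot v)\big)_{i=1}^m .
\]
Then $Q_x[vv^\top]=\xi_1$, and
\begin{equation}\label{eq.xi}
\|Q_x[A_r]-\xi_r\|^2\le\kappa^2\,\E_m\Big(\frac{|w|^2-(w\cdot x)^2-(w\cdot v)^2}{n-1}-1\Big)^2=o(1).
\end{equation}
Indeed, $\E(|w|^2/(n-1)-1)^2=O(1/n)$, and $\sup_u\E_m(w\cdot u)^4=O(1+n^2/m)=o(n^2)$ by Lemma~\ref{lem.emp}(i). Integration by parts gives $\E(\theta''(Z)-Z\theta'(Z))^2=p+q$. Hence, for unit vectors $u,v\perp x$,
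\begin{equation}\label{eq.moment}
\E\,\zeta_r(w\cdot x,w\cdot v)\zeta_s(w\cdot x,w\cdot u)=p+q+2q\,rs\,(u\cdot v)^2 .
\end{equation}

\paragraph{Proof of (b), lower bounds.}
Take $\beta=2q+\gamma\kappa^2$ and $\nu=0$. We claim that
\begin{equation}\label{eq.second}
\nabla^2\ell^\sharp(x)=H+o(1),\qquad J_x^*\xi_r=o(1),\qquad \|\xi_r\|\le N(r)+o(1).
\end{equation}
The quantities $u^\top\nabla^2\ell^\sharp(x)u$ and $\langle J_xu,\xi_r\rangle$ are averages of functions with cubic growth, and the second has mean zero by symmetry. So Lemma~\ref{lem.emp}(ii) gives the first two estimates. Next, $\|\xi_r\|^2$ is a quadratic polynomial in $r$ whose constant and linear coefficients are covered by the same lemma. For the remaining coefficient we use, for $\Lambda\ge1$,
\[
\theta''(z)^2(z'^2-1)^2\le\theta''(z)^2\min\{(z'^2-1)^2,\Lambda^4\}+\kappa^2z'^4\mathbf 1_{\{|z'|>\Lambda\}} .
\]
By the two parts of Lemma~\ref{lem.emp}, that coefficient is at most $2q+\gamma\kappa^2+o(1)$. Together with \eqref{eq.moment}, this proves \eqref{eq.second}.

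Taking $r=1$ and letting $v$ range over all unit vectors in $x^\perp$, we get
\begin{equation}\label{eq.op}
\|Q_x^*\eta\|\le(\sqrt\lambda+o(1))\|\eta\|\ \text{ for all }\eta,\qquad
\|Q_x^*\eta'\|=o(1)\|\eta'\|\ \text{ for }\eta'\in\operatorname{range}J_x .
\end{equation}
Consider the segment of functions from $g(1)-g(x\cdot\xs)$ to $\ell^\sharp$. By \eqref{eq.first} and \eqref{eq.second}, a degenerate critical point on this segment would have $c(t)=o(1)$ and a singular Hessian $H+o(1)$. This contradicts Lemma~\ref{lem.matrix}(i), as $\Rc>0$ does not depend on $n$. By Lemma~\ref{lem.top}(i), the hypothesis of $(*)$ holds with probability tending to one.

At a critical point of $\ell_y$ the Hessian is $H-E$, where $E=Q_x^*\eta''+o(1)$. By \eqref{eq.xi}, \eqref{eq.second} and \eqref{eq.op}, and since $A_r\succeq0$ has trace one, Lemma~\ref{lem.matrix} applies with $b=(1+o(1))\|\eta''\|+o(1)$. Since $\|\eta\|^2=c(t)+\|\eta''\|^2+o(1)$, we conclude that $\rc\ge\Rc-o(1)$ and $\rmin\ge\Rm-o(1)$.

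\paragraph{Proof of (b), upper bounds.}
Choose numbers $z_n$ with $|z_n|\le\log n$ and $|\theta''(z_n)|\to\kappa$. On the event $|w_1|>\log n$, whose probability tends to one, choose $x\in S^n$ as a function of $w_1$ alone so that $w_1\cdot x=z_n$. Let $v$ be the unit vector along $w_1-z_nx$. Then
\begin{equation}\label{eq.spike}
(w_1\cdot u)^2=(1+o(1))\,n\,(u\cdot v)^2\qquad\text{for all }u\perp x,
\end{equation}
and the other rows are independent of $(x,v)$. We claim that, for fixed $r$,
\begin{equation}\label{eq.B}
Q_x^*\xi_r=B_r+o(1).
\end{equation}
For a unit vector $u\perp x$ we have $u^\top(Q_x^*\xi_r)u=\E_m\,\zeta_r(w\cdot x,w\cdot v)\zeta_1(w\cdot x,w\cdot u)$. By \eqref{eq.spike}, the first row contributes $\gamma\kappa^2r(u\cdot v)^2+o(1)$. In the other rows, replace $\zeta_r$ by its truncation $\zeta_r^\Lambda$ to $[-\Lambda,\Lambda]$. By the Cauchy--Schwarz inequality, \eqref{eq.second} and the ordinary law of large numbers, this changes the average by at most $C\|\zeta_r-\zeta_r^\Lambda\|_2+o(1)$, uniformly in $u$. Here $\|\cdot\|_2$ is the Gaussian $L^2$ norm. The truncated product has quadratic growth, so Lemma~\ref{lem.emp}(ii) applies to these $m-1$ rows. Letting $\Lambda\to\infty$ and using \eqref{eq.moment}, we find that they contribute $p+q+2qr(u\cdot v)^2+o(1)$. This proves \eqref{eq.B}.

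Let $t$ attain the minimum defining $\Rc$ or $\Rm$, and let $(r,\tau_*)$ be the corresponding pair from Lemma~\ref{lem.matrix}(iii). These numbers do not depend on $n$. Put $\xs=tx+\sqrt{1-t^2}\,v$, and let $\eta'$ be the noise of least norm that makes $x$ critical. Let $\xi''$ be the part of $\xi_r$ orthogonal to the range of $J_x$, so that $\xi''=\xi_r+o(1)$. For the noise $\eta'+\tau\xi''$ the point $x$ is critical. By \eqref{eq.second}, \eqref{eq.op} and \eqref{eq.B}, its Hessian is $H-\tau B_r+o(1)$, uniformly for bounded $\tau$.

Since $B_r\succeq pI$, each ordered eigenvalue of $H-\tau B_r$ decreases in $\tau$ at rate at least $p$. One of them vanishes at $\tau_*$, and in the case of $\Rm$ it is the smallest. By Weyl's inequality and the intermediate value theorem, the same ordered eigenvalue of the true Hessian vanishes at some $\tau=\tau_*+o(1)$. The squared norm of this noise is at most $c(t)+\tau_*^2N(r)^2+o(1)$, which is $\Rc^2+o(1)$ or $\Rm^2+o(1)$, respectively. Now apply $(*)$. \qed

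\paragraph{Proof of (c).}
Let $\Gamma=\kappa n/\sqrt m$, which tends to infinity. Lemma~\ref{lem.emp}(i) gives $\|Q_x[uu^\top]\|\le(1+o(1))\Gamma$ for all unit $u\perp x$. Hence $\|Q_x^*\eta\|\le(1+o(1))\Gamma\|\eta\|$ for all $\eta$.

For the lower bound, fix $\varepsilon\in(0,1)$ and let $\|\eta\|\le(1-\varepsilon)p/\Gamma$. Let $x$ be a second-order point of $\ell_y$. By (a), $|t|=1-o(1)$. Integration by parts gives $\E(\theta''(Z)-Z\theta'(Z))\theta(Z_t)=-tg'(t)$, and this integrand has quadratic growth. So \eqref{eq.deriv}, \eqref{eq.first}, \eqref{eq.xi} and Lemma~\ref{lem.emp}(ii) give
\[
0\le\tr\big(A_0\nabla^2\ell_y(x)\big)=p+\langle\xi_0,G(x)-G(\xs)\rangle+o(1)=tg'(t)+o(1).
\]
As $g'(-1)>0$, the angle $s$ between $x$ and $\xs$ is $o(1)$.

Let $x'$ be a point on the geodesic from $x$ to $\xs$, with unit tangent $v'$. By Lemma~\ref{lem.emp}(ii), $\|J_{x'}v'-J_xv\|^2$ is within $o(1)$ of its Gaussian expectation. That expectation is a continuous function of the angle between $x$ and $x'$, does not depend on $n$, and vanishes at zero. Integrating along the geodesic, we obtain
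\[
y-G(x)=sJ_xv+\eta+o(1)s .
\]
The left side is orthogonal to the range of $J_x$, because $x$ is critical. Projecting onto this range and onto its complement gives
\[
s\sqrt p\le(1+o(1))\|\eta\|,\qquad \|y-G(x)\|\le(1+o(1))\|\eta\| .
\]
By \eqref{eq.deriv}, $\nabla^2\ell_y(x)\succeq(\varepsilon p-o(1))I$. Thus no second-order point is degenerate. For $\eta=0$ we get $s=0$, so $\xs$ is then the only second-order point. Lemma~\ref{lem.top}(i) yields $\rmin\ge(1-\varepsilon)p/\Gamma$ with probability tending to one.

For the upper bound, take $x$ and $v$ as in \eqref{eq.spike} and put $\xs=x$. The first entry of $Q_x[vv^\top]$ has absolute value $(1+o(1))\Gamma$. By the law of large numbers, the other entries together have norm $O(1)$ in probability. The first standard basis vector $e_1$ of $\R^m$ satisfies $\|J_x^*e_1\|=O(\sqrt{n/m})=o(1)$. Therefore the part $\xi''$ of $Q_x[vv^\top]$ orthogonal to the range of $J_x$ has norm $(1+o(1))\Gamma$.

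For $\eta=\tau\xi''/\|\xi''\|$ the point $x$ is critical. Its Hessian is positive definite at $\tau=0$, and
\[
v^\top\nabla^2\ell_y(x)v=\|J_xv\|^2-\tau\|\xi''\| .
\]
So the smallest eigenvalue vanishes at some $0<\tau\le(1+o(1))p/\Gamma$. Lemma~\ref{lem.top}(ii) gives $\rmin\le(1+o(1))p/\Gamma$. \qed

\begin{thebibliography}{99}
\bibitem{JMV} R.~Jin, D.~G.~Mixon, S.~Villar. SUNLayer: Stable denoising with generative networks. arXiv:1803.09319.
\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price, A.~G.~Dimakis. Compressed sensing using generative models. ICML, 2017.
\bibitem{HV} P.~Hand, V.~Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
\bibitem{HHHV} R.~Heckel, W.~Huang, P.~Hand, V.~Voroninski. Rate-optimal denoising with deep neural networks. arXiv:1805.08855.
\bibitem{MBM} S.~Mei, Y.~Bai, A.~Montanari. The landscape of empirical risk for non-convex losses. arXiv:1607.06534.
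\bibitem{DKTZ} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning a single neuron with adversarial label noise via gradient descent. arXiv:2206.08918.
\bibitem{WZDD} P.~Wang, N.~Zarifis, I.~Diakonikolas, J.~Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
\bibitem{Christof} C.~Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. arXiv:2011.03293.
\bibitem{Milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{FA} R.~Feng, R.~J.~Adler. Critical radius and supremum of random spherical harmonics. arXiv:1702.02767.
\bibitem{AKTW} R.~J.~Adler, S.~R.~Krishnan, J.~E.~Taylor, S.~Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. arXiv:1503.01733.
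\bibitem{Raffalli} C.~Raffalli. Distance to the discriminant. arXiv preprint, 2014.
\bibitem{Morimoto} M.~Morimoto. \emph{Analytic Functionals on the Sphere}. American Mathematical Society, 1998.
\bibitem{BzC} R.~K.~Beatson, W.~zu Castell. Dimension hopping and families of strictly positive definite zonal basis functions on spheres. arXiv:1510.08658.
\bibitem{ABA} A.~Auffinger, G.~Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. \emph{Ann. Probab.} 41, 2013.
\bibitem{Vlasov} L.~P.~Vlasov. Approximative properties of sets in normed linear spaces. \emph{Russian Math. Surveys} 28, 1973.
\bibitem{Schoenberg} I.~J.~Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{BBHKSZ} B.~Barak, F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, J.~Kelner, D.~Steurer, Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
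\bibitem{ALPT} R.~Adamczak, A.~E.~Litvak, A.~Pajor, N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.
\bibitem{DS} K.~R.~Davidson, S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.
\end{thebibliography}

\end{document}
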